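# Melioration learning and the replicator dynamics in symmetric 2×2 games: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brenner and Witt showed that a large population of meliorating players in a symmetric 2×2 game moves in the direction of the replicator dynamics, at a speed reduced by the variance of individual behavior. We prove this theorem by a single conditional expectation. As in their argument, adjustment is linear and memories are treated as samples of current play. Neither a density of behaviors nor the joint distribution of memories is needed. One further identity yields their stability conditions, read as conditions for monotone approach. Approach need not mean convergence: with independent samples, the mean play in a hawk–dove game converges to the mixed equilibrium only if it starts there.

*JEL classification:* C72; C73; D83

*Keywords:* Melioration; Reinforcement learning; Replicator dynamics; Heterogeneous populations; Evolutionary stability

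## 1. Introduction

People who face the same small decision many times often drift toward whichever alternative has recently paid more on average. This form of adaptation is known as melioration (Vaughan and Herrnstein, 1987; Herrnstein and Prelec, 1991). When such people meet at random to play a game, their experiences differ and so does their behavior. It is therefore not obvious that their aggregate play should resemble the replicator dynamics of Taylor and Jonker (1978), whose state records only the frequencies of the actions.

For other reinforcement rules the question has a substantial literature. Börgers and Sarin (1997) relate the expected motion of Cross's rule to the replicator dynamics and point out that the long-run outcomes can differ. Hopkins (1999) aggregates reinforcement learning over a large, randomly matched population. Lahkar and Seymour (2013) follow the whole distribution of mixed strategies by a continuity equation, and find that its variance matters. Melioration in games has been studied through its equilibria by Apesteguia (2001) and by simulation by Zschache (2017).

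For meliorating players with finite memories the answer is due to Brenner and Witt (2003), henceforth BW. Their main result consists of an exact equation for mean play (their Theorem 1) and its comparison with the replicator dynamics (their Theorem 2). Their proof, the only one known to us, first finds the joint binomial distribution of a player's memories. It then transports the density of behaviors through the updating rule with a Jacobian, changes variables, and sums over all memories. The sign of the resulting coefficient is taken from the proof of a separate stability lemma.

We show that it is enough to average the updating rule of one randomly drawn player. The coefficient then appears as the mean of a non-negative quantity, so its sign is evident. The tools are standard. Computing expected motion and aggregating it are ideas found in the work just cited, and the variance correction is Wahlund's (1928) formula for heterozygosity in a subdivided population. Our contribution is to show that these tools give the whole theorem, and that one more identity replaces BW's three local stability calculations.

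Section 2 states the model and the main theorem. Section 3 treats stability. Section 4, which the main theorem does not use, examines how far one can speak of convergence to Nash equilibrium. Section 5 concludes. BW's littering game is a separate example and is not treated here.

## 2. Meliorating players in a symmetric 2×2 game

Time runs through $t=0,1,2,\dots$. Action $i$ earns $\Pi(i,j)$ against action $j$, and $M$ denotes the largest pay-off minus the smallest.

**Assumption 1.** The players form a continuum and are matched at random in every period to play the symmetric game $\Pi$.

Draw one player at random and let $p_t$ be her probability of choosing action 1. Population averages are then expectations, and we write

$$r_t=E[p_t],\qquad v_t=\operatorname{Var}(p_t),\qquad h_t=E[p_t(1-p_t)].$$

The distribution of $p_0$ on $[0,1]$ is arbitrary. Statements about all players are meant up to a set of measure zero.

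**Assumption 2.** The player values action $i$ by the average $\Phi(i,t)$ of $k_i$ remembered pay-offs from that action, where $1\le k_i<\infty$.

**Assumption 3.** Conditional on $p_t$, each remembered opponent has chosen action 1 with probability $r_t$.

BW motivate this by slow change in the population. The form they use, in their Eqs. (8) and (A.2), is the following stronger one, which we need only in Theorem 3(a).¹

**Assumption 3′.** Assumption 3 holds and, conditional on $p_t$, the actions of the remembered opponents are independent.

**Assumption 4.** With $X_t=\Phi(1,t)-\Phi(2,t)$, $\alpha>0$ and $\alpha M<1$, behavior adjusts according to

$$p_{t+1}=p_t+\alpha p_t(1-p_t)X_t. \tag{1}$$

Eq. (1) can also be written as

$$p_{t+1}=p_t\,[1+\alpha(1-p_t)X_t],\qquad 1-p_{t+1}=(1-p_t)\,[1-\alpha p_tX_t]. \tag{2}$$

Both brackets lie in $(0,2)$ because $|X_t|\le M$. Hence a player who mixes continues to mix, while a player who uses a pure action keeps it.

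The pay-off of action $i$ against mean play $r$, and the advantage of action 1, are

$$u_i(r)=r\,\Pi(i,1)+(1-r)\,\Pi(i,2),\qquad D(r)=u_1(r)-u_2(r). \tag{3}$$

The replicator dynamics with selection pressure $\mu_t>0$ would move $r_t$ by

$$R_t=\mu_t r_t\bigl[u_1(r_t)-r_tu_1(r_t)-(1-r_t)u_2(r_t)\bigr]. \tag{4}$$

We can now state BW's Theorems 1 and 2 together.

**Theorem 1** (Brenner and Witt). *Under Assumptions 1–4,*

$$r_{t+1}=r_t+\alpha\,[r_t(1-r_t)-v_t]\,D(r_t). \tag{5}$$

*If $r_t\in\{0,1\}$, both melioration and the replicator dynamics are at rest. Otherwise*

$$r_{t+1}-r_t=\frac{\alpha}{\mu_t}\,\lambda_tR_t,\qquad \lambda_t=1-\frac{v_t}{r_t(1-r_t)}\in[0,1]. \tag{6}$$

*Here $\lambda_t=1$ exactly when all players behave alike, and $\lambda_t=0$ exactly when all use pure actions. In the latter case melioration stops. In every other case the two dynamics have the same direction and can differ only in speed.*

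Appendix A contains the proof.

**Remark.** Since no density is assumed, the theorem covers populations with atoms, including the two extreme cases $\lambda_t=0$ and $\lambda_t=1$. It also allows arbitrary dependence among a player's memories.

> ¹ BW's Eq. (A.2) assigns the same distribution of memories to every value of $p_t$. Some condition of this kind is necessary, since constancy of past mean play alone does not give Eq. (5). For example, let $\Pi(1,1)=1$, $\Pi(1,2)=-1$, $\Pi(2,\cdot)=0$, $k_1=1$ and $p_0=1/2$, with $X_0=\pm1$ equally likely. Then $p_1=1/2+\alpha X_0/4$ and $r_1=1/2$. If the old memory is retained whenever action 2 is played, then $E[X_1]=E[(1-p_1)X_0]=-\alpha/4$. As $p_1(1-p_1)$ is a positive constant, $r_2<1/2$, although $D(1/2)=0$.

## 3. Stability properties of mean play

The function $D$ is affine, with slope

$$s=\Pi(1,1)+\Pi(2,2)-\Pi(1,2)-\Pi(2,1).$$

It changes sign inside the unit interval exactly when $D(0)D(1)<0$, and then does so at $\hat r=[\Pi(2,2)-\Pi(1,2)]/s$.

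In their Lemma 2, BW test the states $0$, $\hat r$ and $1$ in turn by finding the direction of one step from a nearby state. We use a criterion that covers the whole path. Call $r^*\in[0,1]$ *monotonically stable* if $|r_t-r^*|$ decreases strictly in every period whenever $r_0\ne r^*$ is sufficiently close to $r^*$ and $h_0>0$. The condition $h_0>0$ excludes only populations in which nobody can learn.

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(a) The advantage of action 1 satisfies*

$$D(r_{t+1})=(1+\alpha s h_t)\,D(r_t),\qquad \tfrac12<1+\alpha sh_t<\tfrac32. \tag{7}$$

*Consequently $r_t$ is monotone and has a limit $r_\infty$. It is constant if and only if $D(r_0)=0$ or $h_0=0$.*

*(b) The monotonically stable states are exactly those in Table 1.*

**Table 1.** Monotonically stable states

| State | Condition |
|---|---|
| $0$ | $\Pi(2,2)>\Pi(1,2)$, or $\Pi(2,2)=\Pi(1,2)$ and $\Pi(2,1)>\Pi(1,1)$ |
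| $\hat r$ | $s<0$ and $0<\hat r<1$ |
| $1$ | $\Pi(1,1)>\Pi(2,1)$, or $\Pi(1,1)=\Pi(2,1)$ and $\Pi(1,2)>\Pi(2,2)$ |

For the proof see Appendix A.

**Remark.** These are the conditions derived in the proof of BW's Lemma 2. They are also the familiar conditions for an evolutionarily stable strategy in a symmetric 2×2 game (Weibull, 1995, Chapter 2), so each state listed is a Nash equilibrium. Eq. (7) shows in addition that the discrete process cannot overshoot $\hat r$.

## 4. Convergence under sampling noise—the hawk–dove game

BW call the states in Table 1 asymptotically stable, and their footnote 3 asserts convergence to such a state in generic games. In the remark after their Theorem 2, however, they caution that learning may come to rest elsewhere because all players become pure. Albi et al. (2026, Remark 6.2) report such an accumulation at pure actions in a simulation of a related rule.

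In hawk–dove games, those with $D(0)>0>D(1)$, BW's caution applies to every initial mean other than $\hat r$. An approximate form of convergence to equilibrium nevertheless holds in all symmetric 2×2 games, provided that everyone mixes initially.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(a) If Assumption 3′ holds, $D(0)>0>D(1)$ and $r_0\neq\hat r$, then $r_\infty\ne\hat r$.*

*(b) For any pay-offs, if $0<p_0<1$ for all players, then every action with positive weight in $r_\infty$ earns within $\alpha M^2$ of the best pay-off against $r_\infty$.*

This too is proved in Appendix A.

**Remark.** In a hawk–dove game $\hat r$ is the only symmetric Nash equilibrium. Part (a) therefore shows, within BW's own model, that Theorem 2(b) cannot in general be strengthened to convergence. Its proof borrows the function $\sqrt{p(1-p)}$ from the analysis of polar codes (see Guruswami and Xia, 2013). Part (b) uses the standard device of following the odds of an action.

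## 5. Conclusions

With linear adjustment and memories that sample current play, all players have the same expected pay-off difference, and each responds to it with weight $p(1-p)$. The population responds with the average of these weights, whereas the replicator dynamics use the weight of the average player. This observation is the whole proof of the Brenner–Witt theorem.

Because the pay-off difference is affine in mean play, each period multiplies it by a positive number, and the stability conditions follow. Sampling noise can drive the weights to zero before equilibrium is reached. If all players mix initially, the resulting loss against a best reply is at most $\alpha M^2$.

## Appendix A

**Proof of Theorem 1.** By Assumption 3, every pay-off entering $\Phi(i,t)$ has conditional mean $u_i(r_t)$ given $p_t$. So does their average, and hence $E[X_t\mid p_t]=D(r_t)$. Taking expectations in Eq. (1), and collecting terms in Eq. (4), gives

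$$r_{t+1}-r_t=\alpha\,h_t\,D(r_t),\qquad R_t=\mu_t\,r_t(1-r_t)\,D(r_t). \tag{A.1}$$

Since $E[p_t^2]=r_t^2+v_t$,

$$0\le h_t=E[p_t(1-p_t)]=r_t(1-r_t)-v_t\le r_t(1-r_t). \tag{A.2}$$

The first inequality is an equality exactly when $p_t\in\{0,1\}$ almost surely, and the last exactly when $p_t$ is almost surely constant. Substituting (A.2) into (A.1) gives all the assertions. □

**Proof of Theorem 2.** (a) We have $D(r_{t+1})=D(r_t)+s(r_{t+1}-r_t)$, so (A.1) gives the identity in (7). The bounds follow from $|s|\le2M$, $0\le h_t\le1/4$ and $\alpha M<1$. Thus $D(r_t)$ keeps its initial sign. By Eq. (2), $h_t$ is either always positive or always zero. All increments of $r_t$ therefore have the sign of $h_0D(r_0)$, which proves (a).

(b) We claim that $r^*$ is monotonically stable if and only if

$$(r^*-r)\,D(r)>0\quad\text{for all } r\in[0,1]\setminus\{r^*\}\text{ near } r^*. \tag{A.3}$$

Necessity follows from the first step of the population with $p_0\equiv r$. Conversely, suppose that (A.3) holds, that $r_0\ne r^*$ is near $r^*$, and that $h_0>0$. By (a), every increment has the sign of $r^*-r_0$. The path cannot pass $r^*$, because (A.3) makes $r^*$ either an endpoint of $[0,1]$ or a point where $D$ changes sign. This proves the claim.

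As $D$ is affine, (A.3) holds at $0$ exactly when $D(0)<0$ or $D(0)=0>D(1)$. It holds at $1$ exactly when $D(1)>0$ or $D(1)=0<D(0)$. It holds at an interior point exactly when $D$ vanishes there and $s<0$. These are the entries of Table 1. □

**Proof of Theorem 3.** Put $\xi=\alpha X_t$, and let $A=1+(1-p_t)\xi$ and $B=1-p_t\xi$ be the brackets in Eq. (2). Then $A,B\in(0,2)$ and $A-B=\xi$.

(a) Let $g_t=\sqrt{p_t(1-p_t)}$, so that $g_{t+1}=g_t\sqrt{AB}$. We have

$$\sqrt{AB}=\frac{A+B}{2}-\frac{\xi^2}{2(\sqrt A+\sqrt B)^2}\le 1+\Bigl(\frac12-p_t\Bigr)\xi-\frac{\xi^2}{16}. \tag{A.4}$$

By Assumption 3′, $E[X_t^2\mid p_t]\ge\operatorname{Var}(X_t\mid p_t)=Kr_t(1-r_t)$, where

$$K=\frac{[\Pi(1,1)-\Pi(1,2)]^2}{k_1}+\frac{[\Pi(2,1)-\Pi(2,2)]^2}{k_2}.$$

The constant $K$ is positive because $s\neq0$. Conditioning on $p_t$ and using (A.4), we obtain

$$E[g_{t+1}]\le\Bigl(1+\frac{\alpha|D(r_t)|}{2}-\frac{\alpha^2Kr_t(1-r_t)}{16}\Bigr)E[g_t]. \tag{A.5}$$

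Suppose that $r_t\to\hat r$. The factor in (A.5) then tends to a number below 1, so $\sum_tE[g_t]<\infty$. Since $h_t=E[g_t^2]\le E[g_t]$, also $\sum_th_t<\infty$. The product $\prod_t(1+\alpha sh_t)$, whose factors are positive, therefore converges to a positive number. By (7) and $D(r_0)\ne0$, the limit of $D(r_t)$ is not zero. This contradicts $D(\hat r)=0$.

(b) By Eq. (2), the odds $z_t=(1-p_t)/p_t$ are finite and satisfy $z_{t+1}=z_tB/A$. From $B(1+\xi)=A-p_t\xi^2\le A$ we get

$$\frac BA\le\frac1{1+\xi}=\frac{1-\xi}{1-\xi^2}\le\frac{1-\xi}{1-\alpha^2M^2},$$

and hence

$$E[z_{t+1}\mid p_t]\le\frac{1-\alpha D(r_t)}{1-\alpha^2M^2}\,z_t. \tag{A.6}$$

Suppose that $D(r_\infty)>\alpha M^2$. Then there are $c\in(0,1)$ and $m$ such that the factor in (A.6) is at most $c$ for all $t\ge m$. For these $t$ and every $\theta>0$, the conditional Jensen inequality gives

$$E[\min(1,\theta z_{t+1})]\le E[\min(1,c\,\theta z_t)].$$

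Iterating, and using $1-p_t\le\min(1,z_t)$, we find

$$1-r_{m+n}\le E[\min(1,c^nz_m)].$$

The right-hand side tends to zero by dominated convergence, so $r_\infty=1$. Thus $D(r_\infty)\le\alpha M^2$ whenever action 2 has positive weight in the limit. Exchanging the actions gives $-D(r_\infty)\le\alpha M^2$ whenever action 1 has positive weight. □
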